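\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\spo}{\mathrm{sp}}
\newcommand{\out}{\mathrm{out}}

\title{The Maximum Number of Minimal Collider Paths\\ in an Ancestral Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for all large $n$, the exact maximum number of minimal collider
paths in a maximal ancestral graph on $n$ vertices. The maximum has order
$n3^{n/3}$ and is attained by a unique graph.
\end{abstract}

A path in a mixed graph is a \emph{collider path} if two arrowheads meet at each
of its interior vertices. It is \emph{minimal} if no proper subsequence with the
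same endpoints is a collider path. We count single edges as collider paths.
These paths determine the independence model of a maximal ancestral graph (MAG):

\begin{theorem}[\citealp{zhao}]\label{thm:zzl}
MAGs on a common vertex set are Markov equivalent exactly when their sets of
minimal collider paths coincide.
\end{theorem}

Let $\mu(\G)$ be the number of minimal collider paths in $\G$, where a path is
identified with its reverse. \citet{supp} showed that $\mu$ is not polynomially
bounded, by giving a MAG with $k(k+1)/2$ vertices and more than $k!/2$ such
paths. On $n$ vertices this is a lower bound of $\exp(\Theta(\sqrt n\log n))$.
The later work of \citet{ms} on induced paths between two fixed vertices implies
a lower bound of order $3^{n/3}$ and, for bi-directed graphs, an upper bound of
order $n^23^{n/3}$. We find the exact maximum.

Following \citet{ms}, call a bi-directed graph a \emph{cyclic braid} if its
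vertices are partitioned into cyclically ordered \emph{clusters} $C_1,\dots,C_m$,
and vertices in different clusters are adjacent exactly when the clusters are
consecutive. The braid is \emph{empty} if no cluster contains an edge. For
$n\ge13$, let $\B_n$ be the empty cyclic braid on $n$ vertices in which all
clusters have size 3, except for one cluster of size 2 when $n\equiv2\pmod 3$,
and two consecutive clusters of size 2 when $n\equiv1\pmod3$. Like every
bi-directed graph, $\B_n$ is a MAG. The product of its cluster sizes is
\begin{equation}\label{eq:g}
g(n)=\begin{cases}
3^{n/3}, & n\equiv0\pmod3,\\
4\cdot3^{(n-4)/3}, & n\equiv1\pmod3,\\
2\cdot3^{(n-2)/3}, & n\equiv2\pmod3,
\end{cases}
\end{equation}
and a direct count, given in the Appendix, shows that
\begin{equation}\label{eq:M}
\mu(\B_n)=\begin{cases}
\frac n6\,g(n)+\frac{9n}2, & n\equiv0\pmod3,\\[3pt]
\frac{8n+55}{48}\,g(n)+\frac{9n}2-\frac{85}4, & n\equiv1\pmod3,\\[3pt]
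\frac{4n+13}{24}\,g(n)+\frac{9n}2-\frac{51}4, & n\equiv2\pmod3.
\end{cases}
\end{equation}

A \emph{mixed graph} has at most one edge between any two vertices, and this edge
may be undirected, directed or bi-directed. Our upper bounds hold for all mixed
graphs, whether or not they are ancestral.

\begin{theorem}\label{thm:main}
There is a constant $n_0$ such that the following hold for every mixed graph $\G$
on $n$ vertices.
\begin{itemize}
\item[(i)] $\mu(\G)\le3n\,3^{n/3}$.
\item[(ii)] If $n\ge n_0$ then $\mu(\G)\le\mu(\B_n)$, with equality if and only
if $\G$ is isomorphic to $\B_n$.
\end{itemize}
In particular, for $n\ge n_0$ the maximum number of minimal collider paths in a
MAG on $n$ vertices is given by \eqref{eq:M}.
\end{theorem}

In a bi-directed graph the minimal collider paths are the induced paths. Hence,
for $n\ge n_0$, \eqref{eq:M} is also the maximum number of induced paths with at
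least one edge in an ordinary graph on $n$ vertices.

Section~\ref{sec:runs} proves (i). Section~\ref{sec:local} shows that a graph
with many minimal collider paths looks like a braid near almost every vertex, and
Section~\ref{sec:window} counts the paths that start at such a vertex.
Section~\ref{sec:extremal} proves (ii). Section~\ref{sec:disc} relates the
argument to earlier work.

\section{Minimal collider paths}\label{sec:runs}

Let $\G$ be a mixed graph with vertex set $V$, where $|V|=n$. Let $\cH$ be its
\emph{bi-directed part}, obtained by deleting all edges that are not bi-directed.
Write
\[
\spo(a)=\{v: a\leftrightarrow v\},\qquad \out(a)=\spo(a)\cup\{v:a\to v\}.
\]
The members of $\spo(a)$ are the \emph{spouses} of $a$, and the other members of
$\out(a)$ are its \emph{children}. Let $p(a)$ be the number of minimal collider
paths starting at $a$, so that $\sum_ap(a)=2\mu(\G)$.

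\begin{lemma}\label{lem:basic}
Let $\langle a,v_1,\dots,v_k,b\rangle$ be a minimal collider path with $k\ge1$.
Then it has no bi-directed chord, $a$ and $b$ are not adjacent, $v_1$ is its only
interior vertex in $\out(a)$, and $v_k$ is its only interior vertex in $\out(b)$.
In particular, its \emph{interior} $\langle v_1,\dots,v_k\rangle$ is an induced
path of $\cH$.
\end{lemma}

\begin{proof}
Each of the excluded edges would be a chord with an arrowhead at every end other
than $a$ and $b$. Shortening the path along it would give a collider path.
\end{proof}

\subsection{Runs}

Fix $a\in V$. A \emph{run} from $a$ is a sequence $v_1,\dots,v_k$ built in stages.
Put $D_1=\out(a)$ and $R_1=V\setminus(\{a\}\cup D_1)$. At stage $i$, choose
$v_i\in D_i$ and put
\[
D_{i+1}=\spo(v_i)\cap R_i,\qquad R_{i+1}=R_i\setminus D_{i+1}.
\]
Thus $\{a\},D_1,\dots,D_k,R_k$ partition $V$. Runs are a version of the path
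trees of \citet{ms}. By Lemma~\ref{lem:basic}, the interior of a minimal collider
path $\langle a,v_1,\dots,v_k,b\rangle$ is a run from $a$, and $b\in R_k$.

Let $q=3^{-1/3}$. For an integer $d\ge0$ we have $dq^d=1$ if $d=3$, and
$dq^d\le0.97$ otherwise. Define a \emph{random run} as follows: at stage $i$ each
vertex of $D_i$ is chosen with probability $q^{|D_i|}$, and with the remaining
probability the process stops.

The random run begins with a given run $v_1,\dots,v_k$ with probability
$q^{n-1-|R_k|}$. Let $\pi_r$ be the probability that some $v_k$ is chosen at a
stage with $|R_k|=r$. This can happen at only one stage, so there are
$\pi_rq^{r+1}3^{n/3}$ runs with $|R_k|=r$. The number of minimal collider paths
from $a$ with $k\ge1$ and $|R_k|=r$ is therefore at most
\begin{equation}\label{eq:count}
r\,\pi_r\,q^{r+1}\,3^{n/3}.
\end{equation}

Fix an integer $\ell\ge3$ with $\sum_{s\ge\ell}s^2q^s\le10^{-4}$. A path is
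\emph{long} if it has at least five interior vertices. It is \emph{dominating} if
it is long and all but at most $\ell$ vertices of $V$ have a spouse in its
interior. At most $n^5$ paths from $a$ are not long.

\begin{lemma}\label{lem:crude}
For every $a$ we have $p(a)\le6\cdot3^{n/3}$. At most $10^{-4}3^{n/3}$ of the long
minimal collider paths from $a$ are not dominating.
\end{lemma}

\begin{proof}
There are at most $n-1\le3^{(n-1)/3}<0.7\cdot3^{n/3}$ edges at $a$, and
$\sum_rrq^{r+1}=q^2/(1-q)^2<5.2$. The first claim follows from \eqref{eq:count}.

Let $d=|D_1|$, so that $\pi_r\le dq^d$. Every vertex of $D_2\cup\dots\cup D_k$
has a spouse in the interior, so a long path that is not dominating has
$d+|R_k|\ge\ell$. By \eqref{eq:count}, the number of such paths is at most
\[
3^{n/3}\sum_{r:\,r+d\ge\ell}rd\,q^{r+d}\le10^{-4}3^{n/3}.\qedhere
\]
\end{proof}

Summing the first bound over $a$ proves Theorem~\ref{thm:main}(i).

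\section{Local structure}\label{sec:local}

Put $L=2\ell+1$. A \emph{window} at a vertex $a$ is a sequence of disjoint vertex
sets $C_{-L-1},\dots,C_{L+1}$, again called clusters, such that $a\in C_0$, the
sizes $c_h=|C_h|$ lie all in $\{2,3\}$ or all in $\{3,4\}$, and
\begin{equation}\label{eq:braid}
C_{h-1}\cup C_{h+1}\subseteq\spo(w)\subseteq C_{h-1}\cup C_h\cup C_{h+1}
\qquad(w\in C_h,\ |h|\le L).
\end{equation}
A vertex is \emph{central} if there is a window at it.

\begin{proposition}\label{prop:local}
Suppose that every vertex has at most $\Delta=(\log n)^2$ spouses, and that
$p(a)\ge3^{n/3}/10$ for some $a$. Then all but $O(n^{2/3}\Delta^2)$ vertices have
a window in which every cluster has size 3.
\end{proposition}

The proof is a double count. Along a typical run, almost every vertex has three
spouses in later sets $D_i$, so on average a vertex has three spouses in earlier
ones. We show that this average can be reached only if almost every $D_{i+1}$ is
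completely joined to $D_i$.

\begin{proof}
Let $n$ be large, put $t=\lceil n^{2/3}\rceil$, and consider the random run from
$a$. Let $E$ be the event that some $v_k$ is chosen with $|R_k|\le t$. Since
$\pi_r\le\Pr(E)$ for $r\le t$, \eqref{eq:count} gives $1/10\le5.2\Pr(E)+o(1)$.
Thus $\Pr(E)\ge1/60$. As $\Pr(E)\le|D_1|q^{|D_1|}$, it follows that $|D_1|=O(1)$.

\medskip\noindent\emph{Choice of a run.}
Call stage $i$ \emph{good} if
\begin{itemize}
\item $|D_i|=3$;
\item every $y\in D_i$ has exactly three spouses in $R_i$; and
\item for every $y\in D_i$, every $w\in\spo(y)\cap R_i$ has exactly three spouses
in $R_i\setminus\spo(y)$.
\end{itemize}
Otherwise call it \emph{bad}. This is decided before $v_i$ is chosen. At a good
stage the process does not stop, and $v_i$ is uniform on $D_i$. Given the history
up to a bad stage $i$, the process stops at stage $i$, $i+1$ or $i+2$ with
probability at least $0.03/9=1/300$. So the probability of more than $t$ bad
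stages is at most $(299/300)^{\lfloor t/3\rfloor}=o(1)$.

For a good stage $i$, let $F_i$ be the set of $w\in R_i$ that have a spouse in
$D_i$ but none in $D_h$ for any good $h<i$. These sets are disjoint,
$|F_i|\le9$, and $F_i$ is known before $v_i$ is chosen. Let $F$ be their union.
For $w\in F_i$ put
\[
\delta(w)=|\spo(w)\cap D_i|,\qquad
\beta(w)=\begin{cases}\delta(w),&w\in\spo(v_i),\\ \delta(w)+2,&w\notin\spo(v_i).\end{cases}
\]
The conditional expectation of $\beta(w)$ at the start of stage $i$ is
\[
\delta(w)+2\bigl(1-\delta(w)/3\bigr)=2+\delta(w)/3 .
\]
Hence $S=\sum_{w\in F}(\beta(w)-2-\delta(w)/3)$ is a sum of at most $n$ bounded
martingale differences, one for each stage. By Chebyshev's inequality,
$\Pr(S>t)=O(n/t^2)=o(1)$.

We may therefore fix an outcome in $E$ with at most $t$ bad stages and with
$S\le t$. Let $W$ be the union of the sets $D_i$ over the good stages. Since
$|D_i|\le\Delta$ for $i\ge2$, we have $|V\setminus W|=O(t\Delta)$.

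\medskip\noindent\emph{The double count.}
For $w\in D_j$ with $j$ good, let $\alpha(w)$ be the number of spouses of $w$ in
the sets $D_h$ with $h<j$ and $h$ good. For good $h$, each vertex of $D_h$ sends
exactly three bi-directed edges to $R_h$. All but at most $\Delta|V\setminus W|$
of these $3|W|$ edges end in $W$, so
\[
\sum_{w\in W}\alpha(w)\ge3n-O(t\Delta^2).
\]

Suppose that $w\in D_j\subseteq W$ and $\alpha(w)>0$. Then $w\in F_i$ for some
good $i<j$, and we claim that $\alpha(w)\le\beta(w)$. If $w\in\spo(v_i)$, then
$j=i+1$ and $\alpha(w)=\delta(w)$. Otherwise take a spouse $y\in D_i$ of $w$. The
vertex $w$ has three spouses in $R_i\setminus\spo(y)$. It has at most two in
$R_i\cap\spo(y)$, which is a set of size three containing $w$. Of these at most
five spouses in $R_i$, three lie in $R_j$, because $j$ is good. So at most two
lie in $D_{i+1}\cup\dots\cup D_{j-1}$, and $\alpha(w)\le\delta(w)+2$, as claimed.

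Let $F^*=\{w\in F:\delta(w)=3\}$. Then
\[
3n-O(t\Delta^2)\le\sum_{w\in F}\beta(w)
\le t+\sum_{w\in F}\Bigl(2+\frac{\delta(w)}3\Bigr)
\le t+3n-\frac{|V\setminus F^*|}{3},
\]
and so $|V\setminus F^*|=O(t\Delta^2)$.

\medskip\noindent\emph{The windows.}
Call stage $j$ \emph{perfect} if it is good, $D_j\subseteq F^*$, and all spouses
of vertices of $D_j$ lie in $W$. The sets $D_j$ are disjoint, so all but
$O(t\Delta^2)$ stages are perfect.

A vertex of $F_i\cap F^*$ is a spouse of $v_i$, and hence lies in $D_{i+1}$. Thus
if $j$ is perfect, then $j-1$ is good, and each $w\in D_j$ is a spouse of all of
$D_{j-1}$ and of nothing in $\{a\}\cup D_1\cup\dots\cup D_{j-2}$. If $j+1$ is
also perfect, then the three spouses of $w$ in $R_j$ are the vertices of
$D_{j+1}$. Consequently, if stages $j-L,\dots,j+L+1$ are all perfect, then
$D_{j-L-1},\dots,D_{j+L+1}$ is a window at every vertex of $D_j$, with clusters
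of size 3. This covers all but $O(t\Delta^2)$ vertices.
\end{proof}

\section{Paths from a central vertex}\label{sec:window}

\begin{lemma}\label{lem:module}
Let $C\subseteq V$ be such that every vertex outside $C$ is a spouse of all or of
none of $C$. Let $\nu$ be a path with no bi-directed chord, whose edges between
$C$ and $V\setminus C$ are bi-directed. If $\nu$ has at least two vertices in
$C$, then either $\nu$ lies within $C$, or $\nu=\langle y,x,y'\rangle$ with
$y,y'\in C$ and $x\notin C$.
\end{lemma}

\begin{proof}
Suppose that $\nu$ does not lie within $C$, and let $x\notin C$ be next to a
vertex of $C$ on $\nu$. Then $x$ is a spouse of all of $C$, so it is next to every
vertex of $C$ on $\nu$. Hence there are exactly two such vertices $y,y'$, and
$\langle y,x,y'\rangle$ is a subpath. This determines $x$, so neither $y$ nor
$y'$ has another neighbor on $\nu$.
\end{proof}

Fix a window at $a$. A \emph{tour} is an induced cycle of $\cH$ with exactly one
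vertex in each $C_h$, $|h|\le L$. Let $K$ be the number of tours, and let $K'$ be
the number of tours that contain a child of $a$ lying outside $C_0$. Put
\[
\lambda^-=\sum_{h=1}^{\ell}\frac1{c_0c_{-1}\cdots c_{-h}},\qquad
\lambda^+=\sum_{h=1}^{\ell}\frac1{c_0c_1\cdots c_h},\qquad
\lambda=\lambda^-+\lambda^+ .
\]
Let $p^*(a)$ be the number of dominating minimal collider paths from $a$ whose
other endpoint is central. Directed edges can both create and destroy such paths.
The next bound shows that the losses are larger.

\begin{proposition}\label{prop:window}
$p^*(a)\le\lambda K-K'/512$.
\end{proposition}

\begin{proof}
\emph{The shape of a path.}
Let $\langle a,v_1,\dots,v_k,b\rangle$ be counted by $p^*(a)$, and let $I$ be its
interior. By Lemma~\ref{lem:module}, $I$ meets each $C_h$ with $|h|\le L$ at most
once. It misses $C_0$. Indeed, the neighbors on $I$ of a vertex in $C_0$ would
lie in $C_{-1}\cup C_1\subseteq\out(a)$, so $v_1$ would be its only neighbor on
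$I$, which is impossible as $k\ge5$.

The path $I$ meets $C_1\cup\dots\cup C_\ell$, since otherwise the at least
$2\ell-2>\ell$ vertices of $C_1\cup\dots\cup C_{\ell-1}$ would have no spouse in
$I$. The same holds on the other side. Let $e,f\le\ell$ be the least positive
integers such that $I$ meets $C_e$ and $C_{-f}$. The vertices of $I$ in these two
clusters have only one neighbor on $I$ each, so they are its two ends. As $I$ has
no other end, it meets all of $C_e,\dots,C_L$ and all of $C_{-L},\dots,C_{-f}$.
The tours containing $I$ are therefore obtained by adding one arbitrary vertex
from each $C_h$ with $-f<h<e$.

The same argument applies to a window at $b$, and shows that both ends of $I$ are
within distance $\ell$ of $b$ in $\cH$. Hence $b\in C_s$ for some $|s|\le2\ell$.
If $s\ge e$, then $b$ is a spouse of the vertex of $I$ in $C_{s+1}$, which is not
an end of $I$. This contradicts Lemma~\ref{lem:basic}. Likewise $s\le-f$ is
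impossible, so $-f<s<e$.

Let the path give the weight
\begin{equation}\label{eq:weight}
\prod_{-f<h<e,\ h\ne s}c_h^{-1}
\end{equation}
to each tour that contains $I$ and $b$. These weights sum to 1, so $p^*(a)$ is
the total weight received by all tours.

\medskip\noindent\emph{The weight received by a tour.}
Fix a tour $Z$, and let $z_h$ be its vertex in $C_h$ for $|h|\le L$. Let $T$ be
the weight that $Z$ receives from paths with $v_1\in C_e$, and $T'$ the weight
from paths with $v_1\in C_{-f}$. Let $i$ and $i'$ be the largest indices in
$\{1,\dots,L\}$ with $z_i\in\out(a)$ and $z_{-i'}\in\out(a)$.

Consider a path contributing to $T$. Lemma~\ref{lem:basic} gives $e=i$ and
$f>i'$. Its endpoint $b=z_s$ is not adjacent to $a$ and is not a spouse of $v_1$,
so $s\ne\pm1$ and $s\le i-2$. Moreover, $f$ is the largest $h\le L$ with
$z_{-h}\in\out(b)$. So there is at most one such path for each $s$. Put
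\[
P=c_1\cdots c_{i-1},\qquad u=\frac1{c_0c_{-1}},\qquad u'=\frac1{c_0c_1}.
\]
By \eqref{eq:weight}, a path with $s\le-2$ has weight at most
$1/(Pc_0c_{-1}\cdots c_{s+1})$, and these weights total at most $\lambda^-/P$. A
path with $s\ge0$ has weight at most $c_su/P$. The mirror images of these
statements hold for $T'$. We shall also use that the cluster sizes differ by at
most 1, and that
\[
\lambda^-\ge u\Bigl(1+\frac1{c_{-2}}+\frac1{16}\Bigr)\ge\frac54u .
\]

\smallskip\noindent\emph{Case 1: $i=1$.} Only $s\le-2$ can occur, so
$T\le\lambda^-$.

\smallskip\noindent\emph{Case 2: $i\ge3$.} Let the cluster sizes lie in
$\{c,c+1\}$, where $c\in\{2,3\}$. There are $i-2$ possible values $s\ge0$, with
total weight at most $(i-2)(c+1)u/c^{i-1}\le3u/4$. Thus
\[
T\le\lambda^-/4+3u/4\le\lambda^--3u/16 .
\]

\smallskip\noindent\emph{Case 3: $i=2$ and $i'\ge2$.} The only possible $s\ge0$
is $s=0$. As $f\ge3$, its weight is at most
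\[
\frac{c_0u}{c_{-2}c_1}\le\Bigl(1+\frac1{c_{-2}}\Bigr)\frac u2
\le\frac{\lambda^-}2-\frac u{32}.
\]
Thus $T\le\lambda^--u/32$.

\smallskip\noindent\emph{Case 4: $i=2$ and $i'=1$.} Since $c_0\le c_{-1}+1$,
\[
T\le\frac{\lambda^-+c_0u}{c_1}\le\frac{\lambda^-+u}2+u'\le\lambda^--\frac u8+u'.
\]
The mirror image of Case 1 applies to $T'$. In it the term $s=2$, which is
bounded by $u'$, is absent, because $z_2$ is adjacent to $a$. So
$T'\le\lambda^+-u'$, and $T+T'\le\lambda-u/8$.

\smallskip
Since $u,u'\ge1/16$, these cases and their mirror images show that
$T+T'\le\lambda$ always, and that $T+T'\le\lambda-1/512$ unless $i=i'=1$.

Now suppose that $Z$ contains a child $w\notin C_0$ of $a$. If $w=z_h$ with
$|h|\le L$, then $|h|\ge2$, so $i$ or $i'$ exceeds 1. Otherwise, for any path
giving weight to $Z$, the vertex $w$ would lie on $I$ without being an end,
contrary to Lemma~\ref{lem:basic}. So $Z$ receives no weight. In both cases
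$T+T'\le\lambda-1/512$. Summing over the tours completes the proof.
\end{proof}

\section{The extremal graph}\label{sec:extremal}

\subsection{Paths between two fixed vertices}

Use \eqref{eq:g} to define $g(r)$ for all $r\ge2$, and put $g(0)=g(1)=1$. For
$r\ge2$ we have $0.9\cdot3^{r/3}\le g(r)\le3^{r/3}$. Call a list of positive
integers \emph{optimal} if all its entries equal 3, except possibly for a single
2, two 2s, or a single 4. The following fact is standard.

\begin{lemma}\label{lem:prod}
A list of positive integers with sum $r\ge2$ has product $g(r)$ if it is optimal,
and product at most $\frac89g(r)$ otherwise.
\end{lemma}

\begin{proof}
The first claim is immediate. To any other list we can apply one of the
replacements $c\mapsto(3,c-3)$ for $c\ge5$, $(1,c)\mapsto c+1$ for $c\le4$,
$(2,2,2)\mapsto(3,3)$, $(2,4)\mapsto(3,3)$ and $(4,4)\mapsto(2,3,3)$. Each
preserves the sum and multiplies the product by at least $9/8$.
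\end{proof}

The upper bound in the next lemma, and the description of equality, are due to
\citet[Theorem 2.1]{ms}. We need the same description when the bound is only
nearly attained.

\begin{lemma}\label{lem:two}
In a bi-directed graph with vertices $x$, $z$ and $r$ others, there are at most
$g(r)$ induced paths from $x$ to $z$. Suppose that $r\ge2$ and that there are
more than $\frac{31}{32}g(r)$. Then the vertices can be partitioned into sets
$\{x\},E_1,\dots,E_h,\{z\}$, with $\prod_j|E_j|=g(r)$, so that vertices in
different sets are adjacent exactly when the sets are consecutive.
\end{lemma}

\begin{proof}
We use induction on $r$. If $x$ is isolated or adjacent to $z$, there is at most
one path and both claims hold. Otherwise let $E_1=\spo(x)$ and $d=|E_1|$, and let
$R$ be the set of the $r-d$ vertices outside $E_1\cup\{x,z\}$. The number of
paths is $\sum_{y\in E_1}N_y$, where $N_y$ counts the induced paths from $y$ to
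$z$ with interior in $R$. By induction and Lemma~\ref{lem:prod}, this sum is at
most $d\,g(r-d)\le g(r)$.

Suppose that the sum exceeds $\frac{31}{32}g(r)$, with $r\ge2$. By
Lemma~\ref{lem:prod}, $d\,g(r-d)=g(r)$, $d\le4$ and $r-d\ne1$. So some $y\in E_1$
has $N_y>\frac{31}{32}g(r-d)$, and every $y\in E_1$ has
\begin{equation}\label{eq:78}
N_y>\Bigl(1-\frac d{32}\Bigr)g(r-d)\ge\frac78\,g(r-d).
\end{equation}
If $r=d$, this says that every $y$ is adjacent to $z$, and we are done. Otherwise
$r-d\ge2$. Induction, applied to a $y$ with the largest $N_y$, partitions $R$
into $E_2,\dots,E_h$ with product of sizes $g(r-d)$ and with the required
adjacencies among $E_2,\dots,E_h,\{z\}$.

It remains to show, for each $y\in E_1$, that $Y=\spo(y)\cap(R\cup\{z\})$ equals
$E_2$. By \eqref{eq:78}, $z\notin Y$. Read backwards from $z$, a path counted by
$N_y$ takes one vertex from each of $E_h,E_{h-1},\dots,E_j$, for some $j$, and
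moves to $y$ as soon as it meets $Y$. Any other step would create a chord.

Spread a unit weight for this path equally over the $|E_2|\cdots|E_{j-1}|$
transversals of $E_2,\dots,E_h$ that contain its interior. Each of the $g(r-d)$
transversals receives weight from at most one path. It receives at most $1/2$ if
it meets $Y\setminus E_2$, and nothing if it misses $Y$. All the sets $E_j$ have
size at most 4. Thus $Y\not\subseteq E_2$ would give $N_y\le\frac78g(r-d)$, and
$Y\subsetneq E_2$ would give $N_y\le\frac34g(r-d)$. Both contradict
\eqref{eq:78}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Let $n$ be large, and let $\G$ maximize $\mu$ among mixed graphs on $n$ vertices.
By \eqref{eq:M}, $\mu(\G)\ge ng(n)/6$. We show in four steps that $\G$ is
isomorphic to $\B_n$.

\medskip\noindent\emph{Step 1: $\cH$ is a cyclic braid whose cluster sizes form
an optimal list.}

Let $U$ be the set of vertices with more than $\Delta=(\log n)^2$ spouses. A
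minimal collider path through $w\in U$ contains at most two spouses of $w$. It is
therefore a minimal collider path in one of at most $n^2$ induced subgraphs, each
with at most $n-\Delta+2$ vertices. By Theorem~\ref{thm:main}(i), at most
$3n^43^{(n-\Delta+2)/3}=o(3^{n/3})$ minimal collider paths meet $U$.

Let $\G'$ be obtained from $\G$ by deleting all edges at $U$. For the rest of
this step we work in $\G'$, where
\[
\sum_ap(a)\ge\bigl(\tfrac13-o(1)\bigr)ng(n).
\]
In particular, Proposition~\ref{prop:local} applies. So the set $X$ of vertices
having a window with all clusters of size 3 satisfies $|V\setminus X|=o(n)$. By
Lemma~\ref{lem:crude},
\[
\sum_{a\in X}p^*(a)\ge\sum_{a\in V}p(a)-12|V\setminus X|\,3^{n/3}
-n\bigl(10^{-4}3^{n/3}+n^5\bigr)\ge0.33\,ng(n).
\]
Choose $a\in X$ with $p^*(a)\ge0.33\,g(n)$. For its window $\lambda<1/3$, so
Proposition~\ref{prop:window} gives $K\ge0.99\,g(n)=27\cdot0.99\,g(n-9)$.

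There are 27 ways for a tour to pass through $C_{-1},C_0,C_1$. Hence some
$x\in C_1$ and $z\in C_{-1}$ are joined by at least $0.99\,g(n-9)$ induced paths
of the bi-directed part whose interiors avoid these three clusters.
Lemma~\ref{lem:two} partitions the other $n-9$ vertices into $E_1,\dots,E_h$, and
\eqref{eq:braid} forces $E_1=C_2$ and $E_h=C_{-2}$. So the bi-directed part of
$\G'$ is a cyclic braid with clusters $C_{-1},C_0,C_1,E_1,\dots,E_h$, whose sizes
have product $g(n)$. It has no isolated vertex, so $U=\emptyset$ and $\G'=\G$.

\medskip\noindent\emph{Step 2: every directed edge lies within a cluster.}

Let $m$ be the number of clusters. Consecutive clusters give a window at every
vertex. Deleting the vertex in $C_0$ from a tour leaves an induced path from
$C_1$ to $C_{-1}$ that avoids $C_0$. By Lemma~\ref{lem:module}, the tours are
therefore exactly the $g(n)$ transversals of the clusters.

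Let $A$ be the set of vertices with a child outside their own cluster. Let
$\tilde p_{\G}(a)$ and $\tilde p_{\cH}(a)$ count the long minimal collider paths
from $a$ in $\G$ and in $\cH$. Number the clusters modulo $m$ so that $a\in C_0$.

Suppose that $a\in A$. For $1\le h\le\ell$ there are $g(n)/(c_0\cdots c_h)$
induced paths of $\cH$ that start at $a$ and miss precisely the clusters
$C_1,\dots,C_h$. The same holds in the other direction, so
$\tilde p_{\cH}(a)\ge\lambda g(n)$. Also $K'\ge g(n)/4$. By
Proposition~\ref{prop:window} and Lemma~\ref{lem:crude},
\[
\tilde p_{\G}(a)\le\lambda g(n)-\frac{g(n)}{2048}+10^{-4}3^{n/3}
\le\tilde p_{\cH}(a)-10^{-4}3^{n/3}.
\]

Suppose that $a\notin A$, and let $\langle a,v_1,\dots,v_k,b\rangle$ be a long
minimal collider path. As in the first paragraph of the proof of
Proposition~\ref{prop:window}, its interior meets each cluster at most once and
misses the clusters of $a$ and $b$. Since $a\notin A$, we have
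$v_1\in C_{-1}\cup C_1$. By symmetry take $v_1\in C_1$. Then $v_h\in C_h$ for all
$h$, and $b\in C_s$ with $k<s\le m$. In fact $s\le m-2$, because $b$ is neither
adjacent to $a$ nor a spouse of $v_1$.

Insert one vertex from each of $C_{k+1},\dots,C_{s-1}$ before $b$. This gives a
long induced path of $\cH$. The original path is recovered from it by deleting
the interior vertices that follow the first one in $\out(b)$. Hence
$\tilde p_{\G}(a)\le\tilde p_{\cH}(a)$.

Summing over $a$ gives
\[
2\mu(\G)\le2\mu(\cH)-|A|\,10^{-4}3^{n/3}+n^6 .
\]
Since $\mu(\G)\ge\mu(\cH)$ by the choice of $\G$, we conclude that $A=\emptyset$.

\medskip\noindent\emph{Step 3: $\G$ is an empty cyclic braid.}

Let $\B$ be the empty cyclic braid with the same clusters as $\cH$. Call the
edges of $\G$ outside $\B$ \emph{extra}. Suppose that $e_1$ of them lie within
clusters and $e_2$ join different clusters. The latter are undirected, by Steps 1
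and 2, so they lie on no collider path with more than one edge. By
Lemmas~\ref{lem:basic} and~\ref{lem:module}, every minimal collider path of $\G$
is one of the following:
\begin{itemize}
\item[(a)] one of these $e_2$ undirected edges;
\item[(b)] a path within a cluster;
\item[(c)] an induced path of $\B$ whose endpoints are not joined by an extra
edge.
\end{itemize}

A cluster has at most four vertices, and $\langle a,v,b\rangle$ and
$\langle a,v,w,b\rangle$ cannot both be minimal collider paths. So a path of type
(b), taken with a direction, is determined by its first, second and last
vertices. There are therefore at most $(2e_1\cdot3)/2=3e_1$ paths of type (b).

In $\B$, two vertices of one cluster are joined by at least four induced paths,
and any other non-adjacent pair by at least two. Thus
\[
\mu(\G)\le e_2+3e_1+\bigl(\mu(\B)-4e_1-2e_2\bigr)=\mu(\B)-e_1-e_2 ,
\]
and the choice of $\G$ gives $\G=\B$.

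\medskip\noindent\emph{Step 4: the order of the clusters.}

If $n\not\equiv1\pmod3$, then $\B_n$ is the only empty cyclic braid with an
optimal list of sizes. If $n\equiv1\pmod3$, there is either one cluster of size 4
or two clusters of size 2, at some distance around the cycle. Equation
\eqref{eq:compare} in the Appendix shows that two consecutive clusters of size 2
give strictly more paths than any other choice. So $\G$ is isomorphic to $\B_n$.
\qed

\section{Discussion and relation to prior work}\label{sec:disc}

Theorem~\ref{thm:main} gives the worst-case number of features in the criterion
of Theorem~\ref{thm:zzl}: exactly for $n\ge n_0$, and up to an absolute constant
factor for every $n\ge13$. We have not computed $n_0$. The theorem concerns the
size of this criterion, and does not limit other tests of Markov equivalence.
Polynomial-time tests are given by \citet{ars}, \citet{he} and \citet{wbl}.

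The closest earlier work is that of \citet{ms}, who determined the maximum number
of induced paths between two fixed vertices and, for large $n$, the maximum
number of induced cycles. From them we take cyclic braids, path trees, and the
plan of deducing a local braid structure from the fact that an efficient path
tree almost always branches three ways. Given their construction, the lower bound
\eqref{eq:M} is a routine count. The contribution here is the matching upper
bound and the uniqueness of the extremal graph.

Morrison and Scott also prove a stability theorem, for graphs with
$\Omega(3^{n/3})$ induced cycles. It does not apply directly to our problem,
because averaging over endpoints yields only $\Omega(3^{n/3}/n)$ paths for a
single pair. The double count in Proposition~\ref{prop:local} takes its place,
and Proposition~\ref{prop:window} handles directed edges, which have no
counterpart in their setting. The extremal graphs also differ. For
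$n\equiv1\pmod3$, induced cycles are maximized by a braid with one cluster of
size 4, whereas $\B_n$ has two clusters of size 2.

\appendix
\section{Counting paths in an empty cyclic braid}

Let $\B$ be an empty cyclic braid with $m\ge5$ clusters, of sizes
$c_1,\dots,c_m$. An \emph{arc} is a set $J$ of cyclically consecutive indices. By
Lemma~\ref{lem:module}, an induced path either is a transversal of the clusters
of an arc, or has three vertices with both endpoints in one cluster. Therefore
\begin{equation}\label{eq:arcs}
\mu(\B)=\sum_{2\le|J|\le m-1}\ \prod_{h\in J}c_h
+\sum_{h=1}^m\binom{c_h}2(c_{h-1}+c_{h+1}).
\end{equation}
For $\B_n$ the terms are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
n&\text{arcs with }|J|=j&\text{first sum}&\text{second sum}\\\hline
3m&m3^j&\frac m2\,3^m-\frac{9m}2&18m\\
3m-1&\bigl(m-\frac j3\bigr)3^j&\frac{4m+3}4\,3^{m-1}-\frac{9m}2+\frac34&18m-18\\
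3m-2&\bigl(m-\frac{5j+1}9\bigr)3^j&\frac{8m+13}4\,3^{m-2}-\frac{9m}2+\frac74&18m-32
\end{array}
\]
Adding the last two columns gives \eqref{eq:M}.

Now let $n\equiv1\pmod3$, and let $\B$ have any optimal list of cluster sizes.
Replacing each arc in \eqref{eq:arcs} by its complement gives
\[
\frac{\mu(\B)}{g(n)}=\sum_{1\le|J|\le m/2}\ \prod_{h\in J}c_h^{-1}+o(1),
\]
since longer arcs contribute $o(1)$. The product equals $3^{-|J|}$, multiplied by
$1+\frac12$ for each cluster of size 2 in $J$ and by $1-\frac14$ for a cluster of
size 4.

Of the $m$ arcs of length $j\le m/2$, exactly $j$ contain a given cluster, and
$\max(j-d,0)$ contain two given clusters at cyclic distance $d$. We have
$\sum_{j\ge1}3^{-j}=\frac12$ and $\sum_{j\ge1}j3^{-j}=\frac34$. Also $m=(n-1)/3$
if there is a cluster of size 4, and $m=(n+2)/3$ otherwise. Hence, uniformly in
$d$,
\begin{equation}\label{eq:compare}
\frac{\mu(\B)}{g(n)}=o(1)+\begin{cases}
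\frac{n-1}6-\frac3{16},&\text{one cluster of size 4},\\[3pt]
\frac{n+2}6+\frac34+\frac3{16}\,3^{-d},&\text{two of size 2 at distance }d.
\end{cases}
\end{equation}
The choice $d=1$ exceeds every other by at least $1/24-o(1)$.

\end{document}
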